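# A short convergence proof for a feasible generalized monotone line search SQP algorithm for minimax problems with inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, a short and self-contained proof is given of the convergence theorems of Jian, Quan and Zhang for their feasible sequential quadratic programming (SQP) algorithm for constrained minimax problems. Global convergence is proved under their hypotheses, which include a weak Mangasarian–Fromovitz constraint qualification (MFCQ). Superlinear convergence is proved under the additional hypotheses of linear independence at the limit point, the strong second-order sufficient condition, and a Dennis–Moré condition on the corresponding subspace. All of these follow from the original assumptions, and strict complementarity is not needed. The main simplification is that the correction subproblem is analyzed by one comparison of objective values, without studying its multipliers or its active set.

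*MSC:* 90C30; 65K05

*Keywords:* Minimax problems; Feasible SQP algorithm; Nonmonotone line search; Maratos effect; Global convergence; Superlinear convergence

## 1. Introduction

We consider the minimax problem

$$
\text{(P)}\qquad \min\ F(x)=\max\{f_i(x),\ i\in I\}\quad\text{s.t.}\quad g_j(x)\le 0,\ \ j\in J,
$$

where $x\in\mathbb R^n$ and $I\neq\emptyset$, $J$ are disjoint finite sets. Its feasible set is denoted by $X$.

A fast SQP method with feasible iterates needs a direction that points into $X$ and a device against the Maratos effect. For smooth problems, Panier and Tits [14] and Lawrence and Tits [10] combine a tilted direction with a second-order correction in the manner of Mayne and Polak [12]. For unconstrained minimax problems, Zhou and Tits [16] use the nonmonotone line search of Grippo et al. [7]. Jian, Quan and Zhang [9] joined this line search and a correction to the norm-relaxed subproblem of Cawood and Kostreva [3], and proved that the resulting algorithm for (P) converges globally and superlinearly. Their proof passes through twelve lemmas and assumes strict complementarity, whose removal they proposed as further work. Jian et al. [8] later dispensed with that assumption for a different algorithm, with another correction and another line search.

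The local theory of quasi-Newton methods goes back to Dennis and Moré [4] and, for SQP, to Boggs et al. [1]. Sharp versions without strict complementarity are due to Bonnans [2], Fernández et al. [5] and Sarabi [15]. These results concern iterations with full steps. They do not show that the algorithm of [9] converges or that its line search accepts such steps, and most of the analysis in [9] is spent on those two points.

In this paper, we prove all four theorems of [9], with the same numbering, using only Taylor's formula, compactness and the KKT conditions of a quadratic program (QP). The proof is simpler in four places.

1. Up to a constant, the objective of the correction QP is a squared norm plus a weighted sum of its own slacks. One comparison point bounds both terms. This replaces the proofs in [9] that the solutions and multipliers of this QP converge, that its active set is identified, and that its KKT matrix is uniformly invertible.
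2. The errors in the Armijo test are measured against the predicted decrease, for which there is an exact identity. Acceptance of the unit step then takes one Taylor expansion of the Lagrangian.
3. The rate is obtained by testing the KKT equation against one limit direction. No varying projections or bordered matrices are needed.
4. Global convergence is obtained by taking limits of finitely many consecutive iterates. This avoids any bound on the multipliers, and it avoids the induction over maximizing indices used in [7,9] and recently in [11].

Section 2 states the algorithm and its basic properties. Section 3 treats global convergence, and Section 4 strong and superlinear convergence. Some remarks close the paper.

## 2. Algorithm

To treat objectives and constraints together, put $\phi_l=f_l$, $\chi_l=1$ for $l\in I$, and $\phi_l=g_l$, $\chi_l=0$ for $l\in J$. Define

$$
s_l(x)=\chi_lF(x)-\phi_l(x),\qquad L(x,u)=\sum_{l\in I\cup J}u_l\phi_l(x).
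$$

Derivatives of $L$ are taken in $x$. We have $s(x)\ge0$ on $X$, and

$$
L(x,u)=F(x)-u^Ts(x)\quad\text{if }\chi^Tu=1. \tag{2.1}
$$

A point $x\in X$ is *stationary*, with multiplier $u$, if

$$
u\ge0,\qquad \chi^Tu=1,\qquad \nabla L(x,u)=0,\qquad u^Ts(x)=0 .
$$

The hypotheses H1–H5 of this section are those of [9].

**H1.** All the functions $\phi_l$ are continuously differentiable.

**H2** (weak MFCQ). For each $x\in X$ there is a vector $d$ with $\nabla g_j(x)^Td<0$ whenever $g_j(x)=0$.

Let $x^k\in X$, let $c_k,\varepsilon_k,\theta_k>0$, and let $H_k$ be symmetric positive definite. Put $\gamma^k_l=1$ for $l\in I$, $\gamma^k_l=c_k$ for $l\in J$, and

$$
\Lambda_k=\{i\in I: s_i(x^k)\le\varepsilon_k\}\cup\{j\in J: s_j(x^k)\le\theta_k\}.
$$

The main subproblem is

$$
\min_{(z,d)}\ z+\tfrac12d^TH_kd\quad\text{s.t.}\quad \nabla\phi_l(x^k)^Td\le s_l(x^k)+\gamma_l^kz,\ \ l\in\Lambda_k. \tag{2.2}
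$$

The point $(0,0)$ is feasible, and any index in the nonempty set $\Lambda_k\cap I$ bounds $z$ below by an affine function of $d$. So the feasible level sets are compact, and a solution $(z_k,d^k)$ exists. It is unique by strict convexity in $d$. Define the slacks

$$
q_l^k=s_l(x^k)+\gamma_l^kz_k-\nabla\phi_l(x^k)^Td^k,\qquad l\in I\cup J,
$$

which are nonnegative for $l\in\Lambda_k$. Let $u^k\ge0$ be any KKT multiplier of (2.2), extended by zero outside $\Lambda_k$. Then

$$
H_kd^k+\nabla L(x^k,u^k)=0,\qquad (\gamma^k)^Tu^k=1,\qquad u_l^kq_l^k=0\ \text{ for all } l. \tag{2.3}
$$

**Lemma 2.1.** *The solution of (2.2) satisfies*

$$
|z_k|=-z_k=(d^k)^TH_kd^k+(u^k)^Ts(x^k). \tag{2.4}
$$

**Proof.** By (2.3), $0=(u^k)^Tq^k=(u^k)^Ts(x^k)+z_k+(d^k)^TH_kd^k$, and the first and last terms of this sum are nonnegative. □

Put $\sigma_k=\chi^Tu^k\in[0,1]$ and $\pi_k=\|d^k\|^\tau+c_k^\nu|z_k|\,\|d^k\|$. For $\sigma_k>0$, the correction subproblem is

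$$
\begin{aligned}
\min_{(y,v)}\ \ & y+\tfrac12\,(v+d^k/\sigma_k)^TH_k(v+d^k/\sigma_k)\\
\text{s.t.}\ \ & \phi_l(x^k+d^k)+\nabla\phi_l(x^k)^Tv\le\chi_ly-(1-\chi_l)\pi_k,\quad l\in\Lambda_k .
\end{aligned} \tag{2.5}
$$

By the argument used for (2.2), it has a unique solution whenever it is feasible.

**Algorithm A** [9]. Fix an integer $r\ge0$, numbers $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\tau\in(2,3)$, and positive numbers $\nu,\xi,\zeta,\bar c,M,c_0,\varepsilon_0,\theta_0$. Take $x^{-r}=\dots=x^0\in X$, a symmetric positive definite $H_0$, and $k=0$. Write $F_k=\max\{F(x^{k-p}):0\le p\le r\}$.

*Step 1.* Compute $z_k,d^k,u^k$ from (2.2). Stop if $d^k=0$.

*Step 2.* If (2.6) below holds with $t=1$ and $\tilde d^k=0$, take $t_k=1$, $\tilde d^k=0$ and go to Step 5.

*Step 3.* Let $(y_k,\tilde d^k)$ solve (2.5). Take $\tilde d^k=0$ instead if $\sigma_k=0$, if (2.5) has no solution, or if $\|\tilde d^k\|>M\|d^k\|$.

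*Step 4.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$
x^k+td^k+t^2\tilde d^k\in X,\qquad F(x^k+td^k+t^2\tilde d^k)\le F_k-\alpha t\,(d^k)^TH_kd^k. \tag{2.6}
$$

*Step 5.* Put $x^{k+1}=x^k+t_kd^k+t_k^2\tilde d^k$ and $c_{k+1}=\min\{\bar c,\xi\|d^k\|^\zeta\}$. Choose $\varepsilon_{k+1},\theta_{k+1}>0$ and a symmetric positive definite $H_{k+1}$. Increase $k$ by one and return to Step 1.

**Remark 2.1.** The variable $y$ in (2.5) is that of [9] shifted by the constant $F(x^k+d^k)$, which does not change $\tilde d^k$. The parameter $\nu$ lies in $(0,1)$ in [9]. Here every $\nu>0$ is allowed.

**H3.** There are $a,b>0$ with $a\|d\|^2\le d^TH_kd\le b\|d\|^2$ for all $d$ and $k$.

**H4.** The set $\Omega=\{x\in X:F(x)\le F(x^0)\}$ is compact.

**H5.** $\inf_k\varepsilon_k>0$ and $\inf_k\theta_k>0$.

**Lemma 2.2.** *Suppose that H1 and H3–H5 hold. Then Algorithm A is well defined, all $x^k$ lie in $\Omega$, and for some constant $C$*

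$$
a\|d^k\|^2\le|z_k|\le C\|d^k\|. \tag{2.7}
$$

*Moreover, $t_k$ is bounded away from zero on any set of iterations on which $\|d^k\|$ and $c_k$ are.*

**Proof.** Assume inductively that $x^0,\dots,x^k\in\Omega$. The left inequality in (2.7) follows from (2.4). The right one follows from the constraint $\nabla f_i(x^k)^Td^k\le z_k$ for an index $i\in I$ with $s_i(x^k)=0$. Hence $d^k$, $\tilde d^k$, $z_k$ and $q^k$ are bounded independently of $k$, as is $c_k$.

For every $l$,

$$
\phi_l(x^k)+t\nabla\phi_l(x^k)^Td^k=\chi_lF(x^k)+t\gamma_l^kz_k-\big[(1-t)s_l(x^k)+tq_l^k\big].
$$

The bracket is nonnegative for $0\le t\le\bar t$, with $\bar t\in(0,1]$ independent of $k$. Indeed, for $l\in\Lambda_k$ both of its terms are nonnegative, and for $l\notin\Lambda_k$ the number $s_l(x^k)$ is bounded away from zero by H5. The gradients are uniformly continuous on bounded sets, so

$$
\phi_l(x^k+td^k+t^2\tilde d^k)\le\chi_lF(x^k)-t\gamma_l^k|z_k|+t\,\omega(t),\qquad 0<t\le\bar t,
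$$

where $\omega$ is independent of $k$ and $l$, and $\omega(t)\to0$ as $t\to0$. By (2.4), the test (2.6) holds once $t\le\bar t$ and $\omega(t)\le\min\{1-\alpha,c_k\}|z_k|$. Since $|z_k|\ge a\|d^k\|^2$, the line search terminates, $x^{k+1}\in\Omega$, and the last assertion follows. □

## 3. Global convergence analysis

The conclusion of the first lemma is due to Grippo et al. [7]. Our proof passes to the limit first, and then uses the fact that a zero decrease forces a zero step (compare [11, Lemma 3.8]).

**Lemma 3.1.** *Suppose that H1 and H3–H5 hold and that $\{x^k\}$ is infinite. Then $\{F(x^k)\}$ converges, $t_k\|d^k\|^2\to0$ and $x^{k+1}-x^k\to0$.*

**Proof.** With $\kappa=\alpha a/(1+M)^2$, the test (2.6) gives

$$
F(x^{k+1})\le F_k-\alpha a\,t_k\|d^k\|^2\le F_k-\kappa\|x^{k+1}-x^k\|^2. \tag{3.1}
$$

So $F_k$ is nonincreasing, with a finite limit $F_*$, and it suffices to show that $F(x^k)\to F_*$.

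Suppose not. Since $F(x^k)\le F_k$, there is a subsequence along which $x^{k+p}\to w^p$ for $p=0,\dots,r$, with $F(w^0)<F_*$. By (3.1), $F(w^{p+1})\le F_*-\kappa\|w^{p+1}-w^p\|^2$ for $p<r$. Thus either $w^{p+1}=w^p$ or $F(w^{p+1})<F_*$, and so $F(w^p)<F_*$ for every $p$. But $\max_pF(w^p)=\lim F_{k+r}=F_*$, a contradiction. □

The next lemma is the usual Fritz John argument.

**Lemma 3.2.** *Suppose that H1–H5 hold. If $x^k\to\bar x$ and $d^k\to0$ along a sequence of indices, repetitions allowed, then $\bar x$ is stationary.*

**Proof.** Along this sequence, (2.3), (2.4) and (2.7) give $\nabla L(x^k,u^k)\to0$ and $(u^k)^Ts(x^k)\to0$. Since $(\gamma^k)^Tu^k=1$ and $\gamma^k$ is bounded, $\|u^k\|$ is bounded away from zero. Hence a limit point $u$ of $u^k/\|u^k\|$ satisfies

$$
u\ge0,\qquad u\ne0,\qquad \nabla L(\bar x,u)=0,\qquad u^Ts(\bar x)=0.
$$

If $\chi^Tu=0$, a nontrivial nonnegative combination of the active gradients $\nabla g_j(\bar x)$ vanishes, contrary to H2. So $u/\chi^Tu$ is a multiplier at $\bar x\in X$. □

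**Theorem 3.1.** *Suppose that H1–H5 hold. If Algorithm A stops, its last iterate is a stationary point of (P). Otherwise every accumulation point of $\{x^k\}$ is stationary.*

**Proof.** The first assertion is Lemma 3.2 for a constant sequence of indices. Now let $x^k\to x^*$ along an infinite set $K$, and suppose that $x^*$ is not stationary. By Lemma 3.1, also $x^{k+1}\to x^*$ along $K$. By Lemma 3.2, both $\|d^k\|$ and $\|d^{k+1}\|$ are bounded away from zero for $k\in K$. Then so is $c_{k+1}$, by Step 5, and so is $t_{k+1}$, by Lemma 2.2. This contradicts $t_{k+1}\|d^{k+1}\|^2\to0$. □

## 4. Strong and superlinear convergence

From now on $\{x^k\}$ is infinite, $x^*$ is one of its accumulation points, and $u^*$ is a multiplier at $x^*$. Put

$$
A=\{l:s_l(x^*)=0\},\qquad B=\{l:u_l^*>0\}\subseteq A,\qquad T=\{v:\nabla\phi_l(x^*)^Tv=0,\ l\in B\},
$$

and let $P$ be the orthogonal projection onto $T$.

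**H6′.** (i) The functions $\phi_l$ are twice continuously differentiable near $x^*$.

(ii) The vectors $(\chi_l,\nabla\phi_l(x^*))\in\mathbb R^{n+1}$, $l\in A$, are linearly independent.

(iii) The matrix $W=\nabla^2L(x^*,u^*)$ satisfies $v^TWv>0$ for all nonzero $v\in T$.

**Remark 4.1.** The hypotheses H2⁺ and H6 of [9] imply H2 and H6′. Hypothesis H2⁺ says that at each $x\in X$ the vectors $\nabla f_i(x)-\nabla f_{i_0}(x)$ and $\nabla g_j(x)$ are linearly independent, where $i_0$, $i\ne i_0$ and $j$ are active. This gives H2 and (ii). Hypothesis H6 requires twice continuous differentiability, strict complementarity $B=A$, and positive definiteness of $W$ on

$$
\{v:\ \nabla f_i(x^*)^Tv\text{ is the same for all } i\in A\cap I,\ \ \nabla g_j(x^*)^Tv=0\text{ for } j\in A\cap J\}. \tag{4.1}
$$

The common value in (4.1) equals $\nabla L(x^*,u^*)^Tv=0$. So this subspace is $T$ when $B=A$.

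The next proof combines the classical arguments for second-order sufficiency [6] and for sequences with vanishing steps [13].

**Theorem 4.1.** *Suppose that H1–H5 and H6′ hold. Then $x^k\to x^*$.*

**Proof.** Otherwise, for each small $\delta>0$, the sequence enters and leaves the ball of radius $\delta$ about $x^*$ infinitely often. By Lemma 3.1, it then has an accumulation point $w_\delta\in X$ with $\|w_\delta-x^*\|=\delta$ and $F(w_\delta)=F(x^*)$. Let the unit vector $v$ be a limit point of $(w_\delta-x^*)/\delta$ as $\delta\to0$.

For $l\in B$ we have $\phi_l(w_\delta)\le\chi_lF(x^*)=\phi_l(x^*)$, so $\nabla\phi_l(x^*)^Tv\le0$. The sum of these numbers with the positive weights $u_l^*$ is zero, so $v\in T$. By (2.1), $L(w_\delta,u^*)\le F(x^*)=L(x^*,u^*)$. Since $\nabla L(x^*,u^*)=0$, it follows that $v^TWv\le0$, contrary to H6′(iii). □

**Lemma 4.1.** *Suppose that H1–H5 and H6′ hold, and let $S_k=\{l:u_l^k>0\}$. Then $z_k,d^k,c_k\to0$, $q^k\to s(x^*)$, $u^k\to u^*$ and $\sigma_k\to1$. For large $k$, we have $q^k\ge0$ and $B\subseteq S_k\subseteq A\subseteq\Lambda_k$.*

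**Proof.** By H5 and Theorem 4.1, $A\subseteq\Lambda_k$ for large $k$, so $(u^*)^Tq^k\ge0$. As $(\gamma^k)^Tu^*\ge1$ and $d^k$ is bounded, this gives

$$
|z_k|\le(u^*)^Ts(x^k)-\nabla L(x^k,u^*)^Td^k\to0.
$$

Hence $d^k\to0$ by (2.7), and then $c_k\to0$ and $q^k\to s(x^*)$. For $l\notin A$ and large $k$ we thus have $q_l^k>0$ and $u_l^k=0$. Now (2.3) reads

$$
\sum_{l\in A}u_l^k\,\big(\gamma_l^k,\nabla\phi_l(x^k)\big)=(1,-H_kd^k)\ \to\ (1,0)=\sum_{l\in A}u_l^*\,\big(\chi_l,\nabla\phi_l(x^*)\big).
$$

Since $\gamma^k\to\chi$, H6′(ii) yields $u^k\to u^*$. The remaining assertions follow. □

In the proofs below, $k$ is large and is dropped from $x^k,d^k,\tilde d^k,z_k,c_k,\gamma^k,q^k,u^k,\sigma_k,\pi_k,H_k$. The next lemma is the main step.

**Lemma 4.2.** *Suppose that H1–H5 and H6′ hold. Put $\bar u^k=u^k/\sigma_k$ and $x_+^k=x^k+d^k+\tilde d^k$. For the large $k$ at which the test of Step 2 fails,*

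$$
\tilde d^k=O(\|d^k\|^2),\qquad x_+^k\in X,\qquad F(x_+^k)\le L(x_+^k,\bar u^k)+o(\|d^k\|^2).
$$

**Proof.** By (2.7), $c\to0$ and $\tau>2$, we have $\|d\|^\tau\le\pi=o(\|d\|^2)$. Taylor's formula gives, for every $l$,

$$
\phi_l(x+d)=\chi_lF(x)+\gamma_lz-q_l+O(\|d\|^2). \tag{4.2}
$$

Since Step 2 fails and $F_k\ge F(x)$, some $l$ satisfies $\phi_l(x+d)>\chi_l\,(F(x)-\alpha d^THd)$. As $q_l\ge0$ and $\gamma_l\ge c$, (4.2) then shows that

$$
c|z|=O(\|d\|^2). \tag{4.3}
$$

Denote the slacks of (2.5) by

$$
\tilde q_l(y,v)=\chi_ly-(1-\chi_l)\pi-\phi_l(x+d)-\nabla\phi_l(x)^Tv,\qquad l\in I\cup J .
$$

Because $\chi^T\bar u=1$ and $\nabla L(x,\bar u)=-Hd/\sigma$, we have $\bar u^T\tilde q(y,v)=y+v^THd/\sigma+\text{const}$. So the objective of (2.5) is, up to a constant,

$$
\bar u^T\tilde q(y,v)+\tfrac12v^THv. \tag{4.4}
$$

Both terms are nonnegative on the feasible set of (2.5).

We construct a feasible point at which the first term vanishes. By (4.2) and (4.3),

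$$
\tilde q(F(x)+z,0)=q+O(\|d\|^2).
$$

By H6′(ii), the linear map $(y,v)\mapsto(\chi_ly-\nabla\phi_l(x)^Tv)_{l\in A}$ has a right inverse bounded uniformly for large $k$. Hence there is a point $(\hat y,\hat v)=(F(x)+z,0)+O(\|d\|^2)$ with $\tilde q_l(\hat y,\hat v)=q_l\ge0$ for all $l\in A$. For $l\notin A$, its slacks tend to $s_l(x^*)>0$. Thus $(\hat y,\hat v)$ is feasible, and $\bar u^T\tilde q(\hat y,\hat v)=\bar u^Tq=0$ because $S_k\subseteq A$.

Therefore (2.5) has a solution $(y_k,\tilde d)$. Write $\tilde q$ for its slack vector. Comparing the values of (4.4) at the two points, we obtain

$$
\bar u^T\tilde q+\tfrac12\tilde d^{\,T}H\tilde d\le\tfrac12\hat v^TH\hat v=O(\|d\|^4).
$$

So $\bar u^T\tilde q=O(\|d\|^4)$ and $\tilde d=O(\|d\|^2)$. In particular, Step 3 keeps this correction.

Finally, expansion at $x+d$ and $\nabla\phi_l(x+d)=\nabla\phi_l(x)+O(\|d\|)$ give

$$
\phi_l(x_+)=\chi_ly_k-(1-\chi_l)\pi-\tilde q_l+O(\|d\|^3). \tag{4.5}
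$$

Since $x_+\to x^*$, only indices in $A$ matter for the feasibility of $x_+$ and for the value $F(x_+)$. For these indices $\tilde q_l\ge0$. For $j\in A\cap J$, (4.5) and $\tau<3$ give $g_j(x_+)\le-\|d\|^\tau+O(\|d\|^3)<0$, so $x_+\in X$. The indices in $A\cap I$ give $F(x_+)\le y_k+O(\|d\|^3)$. Summing (4.5) with the weights $\bar u_l$ gives $L(x_+,\bar u)=y_k+o(\|d\|^2)$. The last two relations complete the proof. □

The last hypothesis is a projected Dennis–Moré condition [1,4].

**H7′.** $\|P(W-H_k)d^k\|=o(\|d^k\|)$.

**Remark 4.2.** Hypothesis H7 of [9] reads $\|P_k(\nabla^2L(x^k,\bar u^k)-H_k)d^k\|=o(\|d^k\|)$. Here $P_k$ is the orthogonal projection onto the subspace (4.1) with the gradients evaluated at $x^k$. Under the assumptions of [9], Theorem 4.1, Remark 4.1 and linear independence give $P_k\to P$, and Lemma 4.1 gives $\nabla^2L(x^k,\bar u^k)\to W$. Since $H_k$ is bounded, H7 is then equivalent to H7′.

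**Theorem 4.2.** *Suppose that H1–H5, H6′ and H7′ hold. Then $t_k=1$ for all large $k$.*

**Proof.** We may assume that the test of Step 2 fails. By (2.7), every term $o(\|d\|^2)$ is also $o(|z|)$.

For $l\in B$, the multiplier $u_l$ is bounded away from zero. So $q_l=0$, and $s_l(x)=O(|z|)$ by (2.4). Hence $\nabla\phi_l(x)^Td=s_l(x)+\gamma_lz=O(|z|)$, and

$$
\nabla\phi_l(x^*)^Td=O(|z|)+o(\|d\|),\qquad l\in B.
$$

As $T$ is the common kernel of these linear forms, $d-Pd=O(|z|)+o(\|d\|)$. With H7′ and H3 this gives

$$
d^T(W-H)d=d^TP(W-H)d+(d-Pd)^T(W-H)d=o(|z|).
$$

Now apply Lemma 4.2 and expand $L(\cdot,\bar u)$ at $x$. The terms containing $\tilde d$ are $O(\|d\|^3)$, because $\nabla L(x,\bar u)=-Hd/\sigma$. Using (2.1), (2.4) and $\sigma\le1$, we get

$$
\begin{aligned}
F(x_+)&\le L(x,\bar u)+\nabla L(x,\bar u)^Td+\tfrac12d^TWd+o(|z|)\\
&=F(x)-\big(u^Ts(x)+d^THd\big)/\sigma+\tfrac12d^THd+o(|z|)\\
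&\le F(x)-\tfrac12|z|+o(|z|).
\end{aligned}
$$

Since $\alpha<\frac12$, the last expression is eventually at most $F(x)-\alpha|z|\le F_k-\alpha d^THd$. As $x_+\in X$, the test (2.6) holds with $t=1$. □

**Theorem 4.3.** *Suppose that H1–H5, H6′ and H7′ hold, as they do under the hypotheses of [9, Theorem 4.3]. Then*

$$
\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).
$$

**Proof.** Put $e=x-x^*$ and $\rho=\|e\|+\|d\|>0$. We claim that $e+d=o(\rho)$. If not, pass to a subsequence on which $(e+d)/\rho\to v\ne0$ and $S_k$ is a fixed set $S$, with $B\subseteq S\subseteq A$.

For $l\in S$ we have $q_l=0$, that is, $\phi_l(x)+\nabla\phi_l(x)^Td=\chi_lF(x)+\gamma_lz$. Expand the left side at $x^*$, and use $\phi_l(x^*)=\chi_lF(x^*)$ and $cz=o(\rho)$. With $\eta=F(x)+z-F(x^*)$, this gives

$$
\nabla\phi_l(x^*)^T(e+d)=\chi_l\eta+o(\rho),\qquad l\in S.
$$

Summing with the weights $u_l^*$ shows that $\eta=o(\rho)$. Hence $\nabla\phi_l(x^*)^Tv=0$ for all $l\in S$. In particular, $v\in T$ and $v^T\nabla L(x^*,u)=0$.

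Since $u\to u^*$, we have $\nabla L(x,u)=\nabla L(x^*,u)+We+o(\rho)$. Since $v=Pv$, H7′ gives $v^THd=v^TWd+o(\rho)$. Multiplying the first equation of (2.3) by $v^T$, we therefore obtain

$$
0=v^THd+v^T\nabla L(x,u)=v^TW(e+d)+o(\rho).
$$

Dividing by $\rho$ and passing to the limit gives $v^TWv=0$, contrary to H6′(iii). This proves the claim.

The claim implies $\|d\|\le2\|e\|$ for large $k$, so $e+d=o(\|e\|)$. By Theorem 4.2, $x^{k+1}-x^*=e+d+\tilde d$. Here $\tilde d=0$ if Step 2 succeeds, and $\tilde d=O(\|d\|^2)$ otherwise, by Lemma 4.2. In both cases $x^{k+1}-x^*=o(\|e\|)$. □

## 5. Concluding remarks

By Remarks 4.1 and 4.2, Theorems 3.1 and 4.1–4.3 contain the four theorems of [9] at full strength. The algorithm is unchanged, so we refer to [9] for its numerical behavior.

Linear independence is used only at $x^*$, and strict complementarity is not used at all. When strict complementarity fails, $T$ is larger than the subspace (4.1). In that case H6′(iii) is the strong second-order sufficient condition, and H7′ is imposed on the larger subspace. In this form, the removal of strict complementarity proposed in [9] holds for the original algorithm. As in [9], the conditions H3 and H7′ are assumptions on the matrices $H_k$, and we do not claim that a particular updating formula satisfies them.
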